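# Sharp Tradeoffs in Learning Fair Representations for Many Groups and Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Gordon proved that, under demographic parity, the errors on two groups sum to at least the total variation distance $\Delta$ between their label distributions. Their bound, like the exact barycenter formulas that followed it, concerns a single classifier. A fair representation has to serve many classifiers, trained by users who weight the groups differently, and we show that it obeys a strictly stronger tradeoff. We construct multi-class problems in which every fair representation forces an error sum of $(5/2-o(1))\Delta$ on some pair of groups, although a fair classifier attains $\Delta$ on that pair.

The constant $5/2$ is exact. For every distribution we construct one fair representation on which every fair classifier can be matched, in all groups at once, with at most $5/2$ times its error. More generally, at each noise level we determine all achievable guarantees that are linear in the Bayes error and the excess error. For hard tasks the loss is quadratic: accuracy $V$ falls to about $V^2$ in the worst case. If the encoder may not use the protected attribute, no finite factor is achievable.

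## 1 Introduction

A fair representation is computed once and then handed to users who train their own predictors on it (Zemel et al., 2013; Madras et al., 2018). If the representation is independent of the protected attribute, all these predictors satisfy demographic parity. Zhao and Gordon (2022) showed that this has an unavoidable cost: the errors on two groups sum to at least the distance between their base rates. For several groups and classes they obtained a total variation barycenter bound. Xian et al. (2023) then determined the exact minimum error of a fair classifier, with label noise and arbitrary group weights, as a Wasserstein barycenter.

These results settle the tradeoff for one classifier. They also settle it for a representation with one known user, since the encoder can output that user's optimal prediction. But users serve different populations, so they weight the groups differently even when they predict the same label. The proofs above use only that each user's prediction is independent of the protected attribute. A fair representation makes the predictions of all users *jointly* independent of it. This leads to three questions.

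- **Q1** How much larger than the barycenter bound can the error forced by a fair representation be?
- **Q2** Is there a representation that achieves the best possible guarantee on every distribution?
- **Q3** What remains true if fairness is approximate, or if the encoder cannot see the protected attribute?

The answer to Q1 is a factor of exactly $5/2$. If the most likely label always has conditional probability at least $1-\gamma$, where $\gamma\le 1/2$, the exact factor is

$$C(\gamma)=\frac{4-\gamma+\gamma^2}{2-2\gamma+2\gamma^2}.\tag{1}$$

It increases from $C(0)=2$ to $C(1/2)=5/2$. The noiseless value $2$ follows from classical results on correlated sampling. With noise, a direct use of those results only places the factor between $2$ and $4$ (Section 7).

For Q2 we give an explicit encoder into $\mathbb R^m$, where $m$ is the number of classes. It attains (1) with linear downstream classifiers, for any number of groups. We also characterize all achievable ways of charging separately for the Bayes error and the excess error, and we find the asymptotically exact loss when accuracy is low. For Q3, our bounds are stable under approximate fairness, while encoders that do not see the protected attribute admit no finite guarantee.

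## 2 Preliminaries

### 2.1 Notation

Let $\mu$ be the distribution of $(X,A,Y)$. The protected attribute $A$ takes $n$ values, each with positive probability, and $Y\in[m]=\{1,\dots,m\}$ with $m\ge2$. All spaces are standard Borel. We write $\mu_a$, $\Pr_a$ and $\mathbb E_a$ for conditioning on $A=a$. The probability simplex is $\mathcal S_m$, with vertices $e_1,\dots,e_m$. Let $p_a\in\mathcal S_m$ be the law of $Y$ under $\mu_a$, and put

$$\Delta(a,a')=d_{\rm TV}(p_a,p_{a'}).$$

The *score* $\eta=\eta(X,A)\in\mathcal S_m$ has coordinates $\eta_y=\Pr(Y=y\mid X,A)$. The Bayes error of group $a$ is $B_a=\mathbb E_a[1-\max_y\eta_y]$. For $\gamma\in[0,1/2]$, we say that $\mu$ has *noise level* $\gamma$ if

$$\min\{1-\max\nolimits_y\eta_y,\ 1/2\}\le\gamma\quad\text{almost surely}.$$

Level $0$ means that labels are deterministic. Every distribution has level $1/2$.

### 2.2 Group Fairness

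**Definition 2.1 (Fair representation).** A *representation* is a randomized map $Z=g(X,A)$ whose internal randomness is independent of the data. It is *fair* if $Z$ is independent of $A$, and *blind* if it does not use $A$. A *classifier* $f$ is a representation with values in $[m]$, and $f_y=f_y(X,A)$ denotes its probability of outputting $y$. A *decoder* is a possibly randomized map $h$ from $Z$ alone to $[m]$.

Let $\mathrm{Err}_a$ be the probability of error under $\mu_a$. The least error sum that $g$ permits on a pair of groups is

$$R_g(a,a')=\inf_h\big\{\mathrm{Err}_a(h\circ g)+\mathrm{Err}_{a'}(h\circ g)\big\}.$$

**Theorem 2.2 (Zhao and Gordon, 2022).** *Every fair $g$ satisfies $R_g(a,a')\ge\Delta(a,a')$.*

For weights $w\ge0$, let $\mathrm{OPT}(w)$ be the infimum of $\sum_a w_a\mathrm{Err}_a(f)$ over fair classifiers $f$. This is the quantity that Xian et al. (2023) identify as a Wasserstein barycenter value. We compare one representation with all fair classifiers simultaneously.

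**Definition 2.3 (Competitive representation).** Let $\alpha\ge1$ and $\beta\ge0$. A fair representation $g$ is *$(\alpha,\beta)$-competitive* if for every fair classifier $f$ there is a decoder $h$ such that

$$\mathrm{Err}_a(h\circ g)\le\alpha B_a+\beta\big(\mathrm{Err}_a(f)-B_a\big)\qquad\text{for all }a.\tag{2}$$

The pair $(\alpha,\beta)$ is *achievable at level $\gamma$* if every distribution of noise level $\gamma$, with any $n$ and $m$, has such a representation.

When $\alpha=\beta$, the right side of (2) is $\beta\,\mathrm{Err}_a(f)$.

### 2.3 Exponential Races

Let $\nu$ be the law of $m$ independent $\mathrm{Exp}(1)$ variables. For $q\in\mathcal S_m$ define the linear classifier

$$h_q(z)=\arg\min_y z_y/q_y,$$

where $z_y/0=\infty$. Ties have $\nu$-measure zero.

**Lemma 2.4 (Angel and Spinka, 2019, Proposition 5 and equation (6)).** *For $q,q'\in\mathcal S_m$ we have $\nu(h_q=y)=q_y$ and $\nu(h_q\ne h_{q'})\le2d_{\rm TV}(q,q')$. If $q_y,q'_y>0$, then*

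$$\nu(h_q=h_{q'}=y)=\Big(\sum_j\max\{q_j/q_y,\ q'_j/q'_y\}\Big)^{-1}.$$

## 3 Tradeoff between Fair Representations and Accuracy

This section addresses the following question.

> *Suppose that Theorem 2.2 is attained on each of several pairs of groups by some fair classifier. How close can one fair representation come on all of these pairs?*

**A Simple Example.** Take three groups and three classes. In group $i$, let $Y=X$ be uniform on $[3]\setminus\{i\}$. Every pair has $\Delta=1/2$. Given the value of a fair representation $Z$, draw one label from the conditional law in each group. The three labels are never all equal, so at least two of the three pairs disagree. By Lemma 3.2 below, some pair has $R_g\ge2/3$. This is the standard obstruction to coupling three variables optimally in pairs (Angel and Spinka, 2019). Noiseless examples cannot give a ratio above $2$. Label noise creates a second obstruction.

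### 3.1 An Error Lower Bound for Fair Representations

**Theorem 3.1.** *Let $m\ge3$, $t\in(0,1/2]$ and $v=t(1-t)$. There are a finitely supported distribution with $m$ classes, $m^2$ groups and noise level $t$, and a set $\mathcal P$ of pairs of groups with $\Delta>0$, such that the following hold.*

1. *For each $(a,a')\in\mathcal P$, some deterministic fair classifier $f$ has $\mathrm{Err}_a(f)=0$ and $\mathrm{Err}_{a'}(f)=\Delta(a,a')$.*
2. *For each fair representation $g$, there is $(a,a')\in\mathcal P$ such that every decoder $h$ satisfies*
$$\mathrm{Err}_a(h\circ g)+\mathrm{Err}_{a'}(h\circ g)\ \ge\ \frac{4-v}{2-2v+\frac{2+v}{m-1}}\;\Delta(a,a').$$

**Remark.** The factor tends to $C(t)$ as $m\to\infty$. At $t=1/2$ it equals $5(m-1)/(2m+1)$, which exceeds $2$ once $m\ge8$. The classifiers in part 1 are fair with respect to all $m^2$ groups. Hence $\mathrm{OPT}(w)=\Delta(a,a')$ when $w$ is the indicator of a pair in $\mathcal P$, and no lower bound for fair classifiers can imply part 2. For the same reason, the pair must be allowed to depend on $g$. Appending $A$ to $X$ makes the classifiers blind and changes nothing else, so the theorem also holds in the blind setting of Zhao and Gordon.

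**Proof of Theorem 3.1.** We use two lemmas. The first is one direction of the correspondence between independent signals and couplings (Strack and Yang, 2024).

**Lemma 3.2.** *For every fair $g$ there is a coupling of variables $(X_a,Y_a)\sim\mu_a$, one pair per group, with two properties. Given all the $X_a$, the labels $Y_a$ are independent with laws $\eta(X_a,a)$. Moreover, $R_g(a,a')\ge\Pr(Y_a\ne Y_{a'})$ for all $a,a'$.*

*Proof.* Draw $Z$ from its law, which is the same in all groups. Given $Z$, draw each $X_a$ independently from the conditional law of $X$ given $Z$ and $A=a$. Then draw the labels $Y_a\sim\eta(X_a,a)$ independently. Since $Y$ and $Z$ are independent given $(X,A)$, the triple $(X_a,Y_a,Z)$ has the law of $(X,Y,Z)$ given $A=a$. For any decoder $h$,

$$\Pr(Y_a\ne Y_{a'})\le\Pr(Y_a\ne h(Z))+\Pr(Y_{a'}\ne h(Z))=\mathrm{Err}_a(h\circ g)+\mathrm{Err}_{a'}(h\circ g).\qquad\blacksquare$$

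**Lemma 3.3.** *Let $F:[m]\to[m]$. Suppose that $c$ unordered pairs $\{i,j\}$, $i\ne j$, satisfy $F(i)=j$ and $F(j)=i$. Then at least $(m-1)c$ unordered pairs satisfy $F(i)\ne F(j)$.*

*Proof.* Assume $c\ge1$. The $c$ pairs are disjoint, and $F$ is injective on their union $U$. Each point outside $U$ shares its value with at most one point of $U$. So the number of pairs with different values is at least

$$\binom{2c}2+(m-2c)(2c-1)=(m-1)c+(c-1)(m-2c)\ge(m-1)c.\qquad\blacksquare$$

*The distribution.* Put $k=m-1$. There are two kinds of groups.

- For $i\in[m]$, the *clean* group $i$ has $X$ uniform on $[m]\setminus\{i\}$ and $Y=X$.
- For each ordered pair $i\ne j$, the *noisy* group $ij$ has $X$ uniform on $([m]\setminus\{i,j\})\cup\{*_{ij}\}$. If $X\in[m]$, then $Y=X$. At the extra point $*_{ij}$, the label is $i$ with probability $1-t$ and $j$ with probability $t$.

Let $\mathcal P$ consist of the pairs $(j,ij)$, $(i,ij)$ and $(i,j)$ for $i\ne j$. Their distances are

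$$\Delta(j,ij)=\frac tk,\qquad\Delta(i,ij)=\frac{1-t}k,\qquad\Delta(i,j)=\frac1k.\tag{3}$$

*Part 1.* In every group, $X$ is uniform on $k$ points. Fix $l\in[m]$. Any classifier $f^l$ that maps the support of each group bijectively onto $[m]\setminus\{l\}$ is fair. Choose the bijections as follows. In group $l$, use the identity. In a clean group $i\ne l$, send $l$ to $i$ and fix the other points. In the noisy groups $il$ and $li$, send the extra point to $i$ and fix the other points. Elsewhere use any bijection. The errors of $f^l$ on the groups $l$, $i$, $il$ and $li$ are $0$, $1/k$, $t/k$ and $(1-t)/k$, in agreement with (3).

*Part 2.* Take the coupling of Lemma 3.2 and fix $i\ne j$. The events $N=\{X_{ij}=*_{ij}\}$, $\{Y_j=i\}$ and $\{Y_i=j\}$ each have probability $1/k$. Put

$$\xi=\Pr(N,\,Y_j=i),\qquad\xi'=\Pr(N,\,Y_i=j),\qquad\sigma_{ij}=\Pr(Y_j=i,\,Y_i=j).$$

Then $\xi+\xi'\le1/k+\sigma_{ij}$.

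The label $Y_{ij}$ lies in $\{i,j\}$ exactly on $N$, and $Y_j$ never equals $j$. So $Y_{ij}\ne Y_j$ whenever exactly one of $N$ and $\{Y_j=i\}$ occurs. When both occur, the two labels differ with conditional probability $t$. The same argument applies to $Y_i$, with $1-t$ in place of $t$. Hence

$$R_g(j,ij)\ge\frac2k-(2-t)\xi,\qquad R_g(i,ij)\ge\frac2k-(1+t)\xi'.$$

Since $(1+t)(2-t)=2+v$, these inequalities combine to give

$$(1+t)R_g(j,ij)+(2-t)R_g(i,ij)\ge\frac{4-v}k-(2+v)\sigma_{ij}.\tag{4}$$

Apply Lemma 3.3 to the random map $F(i)=Y_i$ and take expectations:

$$k\sum_{i<j}\sigma_{ij}\le\sum_{i<j}\Pr(Y_i\ne Y_j)\le\sum_{i<j}R_g(i,j).$$

Averaging (4) over ordered pairs therefore yields

$$\frac1{mk}\sum_{i\ne j}\Big[(1+t)R_g(j,ij)+(2-t)R_g(i,ij)+\frac{2+v}kR_g(i,j)\Big]\ge\frac{4-v}k.\tag{5}$$

If $R_g$ is replaced by $\Delta$, then by (3) the left side becomes $\big(2-2v+(2+v)/k\big)/k$. So for some pair in $\mathcal P$, the ratio $R_g/\Delta$ is at least the quotient of these two values. $\blacksquare$

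The construction, part 1 and inequality (5) remain valid at $t=0$. We use this in Section 4.

### 3.2 Extension to Large Differences in Base Rates

In Theorem 3.1 the distances $\Delta$ are of order $1/m$. The next theorem gives a gap of constant size.

**Theorem 3.4.** *Let $s\ge2$ and $K\ge1$ be integers. There are a finitely supported distribution with $sK$ classes and a set $\mathcal P$ of pairs of groups, all at distance $\Delta=1-1/s$, for which part 1 of Theorem 3.1 holds. For every fair $g$, some $(a,a')\in\mathcal P$ satisfies*

$$R_g(a,a')\ge2\Delta-\Delta^2-\frac1K=1-\frac1{s^2}-\frac1K.$$

**Remark.** For $s=2$, a fair classifier attains an error sum of $1/2$ on any given pair in $\mathcal P$. Every fair representation forces nearly $3/4$ on one of them.

*Proof.* For each $K$-subset $Q$ of $[sK]$, create a group in which $Y=X$ is uniform on $Q$. For each partition $P$ of $[sK]$ into $K$ blocks of size $s$, create a group in which $X$ is a uniform block and $Y$ is a uniform element of $X$. Let $\mathcal P$ consist of the pairs $(Q,P)$ in which $Q$ is a *transversal* of $P$, that is, $Q$ meets each block once. Since $p_P$ is uniform on $[sK]$, these pairs have $\Delta=1-1/s$.

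Fix $Q$ and map the $K$ inputs of each group bijectively onto $Q$. This gives a fair classifier. Use the identity in group $Q$. In each group $P$ with $(Q,P)\in\mathcal P$, send every block to its element of $Q$. The errors on $Q$ and $P$ are $0$ and $1-1/s$, which proves part 1.

Now take the coupling of Lemma 3.2. It satisfies

$$\Pr(Y_Q=Y_P)=\frac1s\Pr(Y_Q\in X_P).\tag{6}$$

Fix an outcome of the coupling and write $F(Q)=Y_Q\in Q$. Draw a uniform partition $P$ and, given $P$, two independent uniform transversals $Q,Q'$. Let $\mathcal E$ be the event that $F(Q)$ and $F(Q')$ are distinct elements of the same block.

We first show that $\Pr(\mathcal E)\le1/K$. The blocks of $P$ define a bijection from $D=Q\setminus Q'$ to $Q'\setminus Q$. Given $(Q,Q')$, this bijection is uniform, because the law of $(P,Q,Q')$ is invariant under relabeling and the permutations of $Q'\setminus Q$ preserve both sets. Hence, with $0/0=0$,

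$$\Pr(\mathcal E)\le\mathbb E\big[\mathbf 1\{F(Q)\in D\}/|D|\big].$$

Given $Q$, its elements belong to $D$ independently with probability $1-1/s$. So the $K$ numbers $\mathbb E[\mathbf 1\{y\in D\}/|D|\mid Q]$, $y\in Q$, are equal. They sum to at most one, which proves the claim.

Next put $\pi_y=\Pr(F(Q)=y\mid P)$. We have $\pi_y\le\Pr(y\in Q\mid P)=1/s$. Let $\pi=\sum_{y\in X_P}\pi_y$. Separating the diagonal terms of $\pi^2$ gives

$$\pi^2\le\pi/s+\Pr(\mathcal E\mid P).$$

It follows that $\pi\le1/s+s\Pr(\mathcal E\mid P)$: this is trivial if $\pi\le1/s$, and otherwise we divide by $\pi$. Averaging over $P$ gives $\Pr(F(Q)\in X_P)\le1/s+s/K$.

This holds for every outcome of the coupling. By (6), the average of $\Pr(Y_Q=Y_P)$ over $\mathcal P$ is at most $1/s^2+1/K$. Lemma 3.2 completes the proof. $\blacksquare$

## 4 An Optimal Fair Representation

We now construct representations that match these lower bounds. In every group the representation has law $\nu$. A user who wants to match a fair classifier with output law $q$ applies the decoder $h_q$.

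The encoder first draws a provisional label $J$ from a distribution $\rho(\eta)$. It then places the individual in the region of $\mathbb R^m$ that belongs to $J$, at a depth determined by the rank of $\eta_J$. Individuals whose provisional label is doubtful lie near the boundary, where a change of decoder affects them first.

---

**Algorithm 1** (Optimal fair representation)

**Require:** an input $(x,a)$, the score $\eta$, the law of $X$ in group $a$, and a measurable rule $\rho:\mathcal S_m\to\mathcal S_m$.

1. Let $r=\mathbb E_a[\rho(\eta)]$. For each $y$, write $r=r_ye_y+(1-r_y)r^y$, where $r^y\in\mathcal S_m$ has $y$-th coordinate zero. If $r_y=1$, take any such $r^y$. Put $r^{y,\tau}=\tau e_y+(1-\tau)r^y$.
2. Draw $J\sim\rho(\eta(x,a))$.
3. Let $H_y(\theta)=\mathbb E_a[\rho_y(\eta)\mathbf 1\{\eta_y>\theta\}]$, with left limit $H_y(\theta-)$. For $\theta=\eta_J(x,a)$, draw $T$ uniformly from $[H_J(\theta),H_J(\theta-)]$.
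4. Independently draw $I\sim r^J$, $\Gamma\sim\mathrm{Gamma}(2,1)$ and $E_1,\dots,E_m\sim\mathrm{Exp}(1)$.

**Return** $Z=\Gamma\,r^{J,T}+\sum_{j\notin\{I,J\}}E_je_j$.

---

**Theorem 4.1.** *Let $\gamma\in[0,1/2]$, $\alpha\ge1$ and $\beta\ge0$. The pair $(\alpha,\beta)$ is achievable at level $\gamma$ if and only if*

$$3\alpha t+\beta(1-2t)(2-t)\ge4-t+t^2\qquad\text{for all }t\in[0,\gamma].\tag{7}$$

*When (7) holds, Algorithm 1 with the rule (10) below is fair. It satisfies (2) with $h=h_q$, where $q$ is the output law of $f$.*

**Corollary 4.2.** *For each statement below, every distribution of noise level $\gamma$ has a fair representation $g$ that satisfies it.*

1. *For all weights $w\ge0$ simultaneously,*
$$\mathrm{OPT}(w)\le\inf_h\sum_aw_a\mathrm{Err}_a(h\circ g)\le C(\gamma)\,\mathrm{OPT}(w)\le\tfrac52\,\mathrm{OPT}(w).$$
*The constant $C(\gamma)$ cannot be lowered.*
2. *Every fair $f$ has a decoder with $\mathrm{Err}_a(h\circ g)\le2\,\mathrm{Err}_a(f)+B_a$ for all $a$. If $\gamma>0$, neither coefficient can be lowered.*
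3. *If $\gamma<1/2$, every fair $f$ has a decoder with*
$$\mathrm{Err}_a(h\circ g)-B_a\le\frac{2-\gamma}{1-2\gamma}\big(\mathrm{Err}_a(f)-B_a\big)\quad\text{for all }a.$$
*This constant cannot be lowered, and no finite constant works at $\gamma=1/2$.*

Multiplicative bounds on the error say nothing when the error is large. The same algorithm covers that regime.

**Theorem 4.3.** *Run Algorithm 1 with $\rho(\eta)=\eta$ on any distribution. Let $f$ be a fair classifier with output law $q$ and accuracies $V_a=1-\mathrm{Err}_a(f)$. Then, for all $a$,*

$$1-\mathrm{Err}_a(h_q\circ g)\ge\frac{V_a^2}{1+V_a(1-V_a)}.$$

**Remark.** This guarantee preserves perfect accuracy. By Theorem 3.4, any guarantee $\psi(V_a)$ with $\psi(1)=1$ has $\psi(1/s)\le1/s^2$ for all integers $s\ge2$. At these points Theorem 4.3 is therefore optimal up to the factor $1+V_a(1-V_a)$, which is at most $5/4$ and tends to $1$ as $s\to\infty$.

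**Proofs of Theorem 4.1, Corollary 4.2 and Theorem 4.3.** We need three lemmas. In the first two we fix a group $a$, abbreviate $\rho_y=\rho_y(\eta)$, and put $W_y(\tau)=\{z:h_{r^{y,\tau}}(z)=y\}$.

**Lemma 4.4.** *Under $\mu_a$, the output of Algorithm 1 has law $\nu$, so the representation is fair. Up to null sets, $W_y(\tau)$ increases with $\tau$. For all $y$, $\theta$ and measurable $D$,*

$$\Pr\nolimits_a(J=y,\ \eta_y>\theta,\ Z\in D)=\nu\big(D\cap W_y(H_y(\theta))\big).$$

*Proof.* Fix $y$ and let $z\sim\nu$. Put $M=\min_{j\ne y}z_j/r^y_j$, and let $I$ be the minimizer. Then $M\sim\mathrm{Exp}(1)$ and $I\sim r^y$ are independent. Given both, the residuals $E_j=z_j-Mr^y_j$ for $j\notin\{y,I\}$ are independent $\mathrm{Exp}(1)$ variables, by memorylessness.

The coordinate $z_y$ is independent of all these variables. Hence $\Gamma=z_y+M$ is $\mathrm{Gamma}(2,1)$, and $d=z_y/\Gamma$ is uniform on $[0,1]$ and independent of $\Gamma$, $I$ and the residuals. Since

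$$z=\Gamma r^{y,d}+\sum_{j\notin\{y,I\}}E_je_j,$$

the algorithm with $(J,T)=(y,\tau)$ samples from $\nu$ conditioned on $d=\tau$. Also $W_y(\tau)=\{(1-\tau)z_y\le\tau M\}=\{d\le\tau\}$ up to a null set, which gives the monotonicity.

Step 3 is the randomized probability integral transform, so $\Pr_a(J=y,\,T\le\tau)=\tau$ for $0\le\tau\le r_y$. For such $\tau$ we conclude that

$$\Pr\nolimits_a(J=y,\ T\le\tau,\ Z\in D)=\nu(D\cap W_y(\tau)).\tag{8}$$

The sets $W_y(r_y)=\{h_r=y\}$ partition the space. Taking $\tau=r_y$ and summing over $y$ gives $Z\sim\nu$.

Finally, $\{J=y,\,\eta_y>\theta\}$ is contained in $\{J=y,\,T\le H_y(\theta)\}$, and both events have probability $H_y(\theta)$. They agree almost surely, so (8) gives the stated identity. $\blacksquare$

**Lemma 4.5.** *Let $f$ be any classifier, fair or not. Put $q_y=\mathbb E_a[f_y]$, $u_y=\mathbb E_a[\rho_yf_y]$ and $u=\sum_yu_y$. Then*

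$$1-\mathrm{Err}_a(h_q\circ g)\ge\sum_{y:\,u_y>0}\frac{\mathbb E_a[\eta_y\rho_yf_y]}{1+(1-u)u_y/q_y}.$$

*Consequently,*

$$\mathrm{Err}_a(h_q\circ g)\le\mathbb E_a\sum_yf_y\big[2-(1+\eta_y)\rho_y\big].\tag{9}$$

*Proof.* Let $G_y(\tau)=\nu(\{h_q=y\}\cap W_y(\tau))$, a nondecreasing function. Since $Y$ is independent of $(J,Z)$ given $(X,A)$, Lemma 4.4 gives

$$1-\mathrm{Err}_a(h_q\circ g)\ge\sum_y\mathbb E_a\big[\eta_y\mathbf 1\{J=y,\,h_q(Z)=y\}\big]=\sum_y\int_0^1G_y(H_y(\theta))\,d\theta.$$

Note that $u_j\le\min\{q_j,r_j\}$ for all $j$. Fix $y$ with $u_y>0$, put $c=u_y/q_y\le1$, and let $0<\tau\le u_y$. Lemma 2.4 with $q'=r^{y,\tau}$ yields

$$G_y(\tau)=\frac{\tau}{1+\sum_{j\ne y}\big(\tau q_j/q_y-r^{y,\tau}_j\big)_+}.$$

For $j\ne y$ we have $r_j^{y,\tau}\ge r_j\ge u_j$, because $\tau\le r_y$. So the $j$-th term is at most $(cq_j-u_j)_+\le c(q_j-u_j)$. Summing over $j$,

$$G_y(\tau)\ge\frac\tau{1+c(1-u)}\qquad\text{for }0\le\tau\le u_y.$$

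Now $\tau(\theta)=\mathbb E_a[\rho_yf_y\mathbf 1\{\eta_y>\theta\}]$ is at most both $H_y(\theta)$ and $u_y$. Thus $G_y(H_y(\theta))\ge\tau(\theta)/(1+c(1-u))$. The integral of $\tau(\theta)$ over $[0,1]$ is $\mathbb E_a[\eta_y\rho_yf_y]$, which proves the first claim.

For the second, let $L=\sum_y\mathbb E_a[\eta_y\rho_yf_y]\le1$. The accuracy is at least $L/(1+(1-u))\ge L-(1-u)$. So the error is at most $2-u-L$, which is the right side of (9). $\blacksquare$

Inequality (9) reduces the choice of $\rho$ to a problem about one score vector. Given $\eta\in\mathcal S_m$, put $b=1-\max_y\eta_y$ and define

$$\varphi(x)=\frac{2-\alpha b-\beta(1-b-x)}{1+x},\qquad\rho_y(\eta)=\varphi(\eta_y)_++\Big(1-\sum_j\varphi(\eta_j)_+\Big)\eta_y.\tag{10}$$

**Lemma 4.6.** *Assume $\alpha\ge1$ and (7). If $\min\{b,1/2\}\le\gamma$, then $\sum_y\varphi(\eta_y)_+\le1$. Hence $\rho(\eta)\in\mathcal S_m$ and $\rho_y(\eta)\ge\varphi(\eta_y)$.*

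*Proof.* Taking $t=0$ in (7) gives $\beta\ge2$.

*Case 1: $b\ge1/2$ or $\alpha\ge3-b$.* We claim that every coordinate $x$ of $\eta$ satisfies $x(1-x)\le(\alpha-2)b$. If $b\ge1/2$, then $\gamma=1/2$, and (7) at $t=1/2$ gives $\alpha\ge5/2$. So $(\alpha-2)b\ge1/4$. If $b<1/2$ and $\alpha\ge3-b$, then $x=1-b$ or $x\le b$. So $x(1-x)\le b(1-b)\le(\alpha-2)b$.

Using the claim, $\beta\ge2$ and $x\le1-b$, we obtain

$$(1+x)\varphi(x)\le2x-(\alpha-2)b\le x(1+x).$$

Thus $\varphi(\eta_y)_+\le\eta_y$ for all $y$, and the sum is at most one.

*Case 2: $b<1/2$ and $\alpha<3-b$.* Put $\kappa=(\alpha-1)/(2-b)\in[0,1)$. The largest coordinate contributes $\varphi(1-b)=1-\kappa b>0$. We have $b\le\gamma$. After clearing denominators, (7) at $t=b$ says exactly that $\varphi(1-b)+\varphi(b)\le1$, that is, $\varphi(b)\le\kappa b$.

The function $x\mapsto(1+x)(\kappa x-\varphi(x))$ is therefore nonnegative at $b$. Its derivative $\kappa(1+2x)-\beta$ is negative on $[0,b]$. Hence $\varphi(x)\le\kappa x$ on $[0,b]$. The remaining coordinates of $\eta$ sum to $b$, so together they contribute at most $\kappa b$. $\blacksquare$

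*Proof of Theorem 4.1.* Assume (7). Use the rule (10) on scores that satisfy the noise condition, and $\rho(\eta)=\eta$ on the others, which have probability zero. By Lemma 4.6, almost surely

$$2-(1+\eta_y)\rho_y\le\alpha b+\beta(1-\eta_y-b).$$

Insert this in (9). Since $\mathbb E_a[b]=B_a$ and $\mathbb E_a\sum_yf_y(1-\eta_y)=\mathrm{Err}_a(f)$, we obtain the inequality in (2) for group $a$. If $f$ is fair, then $q$ is the same in every group, so one decoder serves them all. The representation is fair by Lemma 4.4.

Conversely, suppose that $(\alpha,\beta)$ is achievable, and fix $t\in[0,\gamma]$. Let $g$ be $(\alpha,\beta)$-competitive on the distribution of Theorem 3.1. Clean groups have Bayes error $0$, and noisy groups have Bayes error $t/k$. Applying (2) to the classifiers $f^j$ and $f^i$ gives

$$R_g(j,ij)\le\frac{\alpha t}k,\qquad R_g(i,ij)\le\frac{\alpha t+\beta(1-2t)}k,\qquad R_g(i,j)\le\frac\beta k.$$

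Substituting in (5),

$$3\alpha t+\beta(1-2t)(2-t)+\frac{(2+v)\beta}{m-1}\ge4-t+t^2.$$

Letting $m\to\infty$ proves (7). $\blacksquare$

*Proof of Corollary 4.2.* For $\alpha=\beta$, condition (7) reads $\beta\ge C(t)$ for all $t\le\gamma$. The function $C(t)=(4-v)/(2-2v)$ increases with $v=t(1-t)$, so $(C(\gamma),C(\gamma))$ is achievable. Multiplying (2) by $w_a$ and summing gives the upper bound in part 1. The lower bound holds because $h\circ g$ is a fair classifier.

If part 1 held with a constant $C'$, then $R_g\le C'\Delta$ on $\mathcal P$ in the construction of Theorem 3.1 with $t=\gamma$. Inequality (5), with $m\to\infty$, would give $C'\ge C(\gamma)$.

For part 2, condition (7) forces $\beta\ge2$. At $\beta=2$ it reduces to $\alpha\ge3-t$ for all $t\in(0,\gamma]$, which for $\gamma>0$ means $\alpha\ge3$. The pair $(3,2)$ is the stated bound.

For part 3, set $\alpha=1$. Then (7) reduces to $\beta(1-2t)\ge2-t$ for all $t\in[0,\gamma]$. This fails at $t=1/2$, and otherwise it is most restrictive at $t=\gamma$. $\blacksquare$

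*Proof of Theorem 4.3.* With $\rho(\eta)=\eta$, Lemma 4.5 has $u=V_a$. The Cauchy–Schwarz inequality gives $\mathbb E_a[\eta_y^2f_y]\ge u_y^2/q_y$. A second application gives

$$1-\mathrm{Err}_a(h_q\circ g)\ge\sum_{y:\,u_y>0}\frac{u_y^2}{q_y+(1-V_a)u_y}\ge\frac{V_a^2}{1+(1-V_a)V_a}.\qquad\blacksquare$$

## 5 Approximate Fairness and Estimated Scores

Learned representations are only approximately fair, and learned scores are only approximately correct. Call a representation or classifier *$\varepsilon$-fair* if its output laws in any two groups are within total variation distance $\varepsilon$.

**Corollary 5.1.**

1. *The lower bounds of Theorems 3.1 and 3.4, reduced by $2\varepsilon$, hold for all $\varepsilon$-fair representations.*
2. *Run Algorithm 1 with the rule (10) for $\alpha=\beta=5/2$, using any score $\hat\eta$ in place of $\eta$. Put $\delta_a=\mathbb E_a[d_{\rm TV}(\eta,\hat\eta)]$. The resulting $g$ is exactly fair. For every $\varepsilon$-fair classifier $f$ there is $q$ such that*
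$$\mathrm{Err}_a(h_q\circ g)\le\tfrac52\,\mathrm{Err}_a(f)+\tfrac72\,\delta_a+2\varepsilon\qquad\text{for all }a.$$

*Proof.* Fix a reference group $a_0$. For part 1, in each group use a maximal coupling to move the law of $Z$ to its law in group $a_0$. This defines a fair $g'$ that differs from $g$ with probability at most $\varepsilon$ in each group. Hence $R_{g'}\le R_g+2\varepsilon$, and both theorems apply to $g'$.

For part 2, let $\hat\mu$ have the same law of $(X,A)$ as $\mu$, with labels drawn from $\hat\eta$. Then $g$ is the output of Algorithm 1 for $\hat\mu$, so it is fair. Let $q^a$ be the output law of $f$ in group $a$. Lemmas 4.5 and 4.6 do not require $f$ to be fair. They show that under $\hat\mu_a$, the error of $h_{q^a}\circ g$ is at most $5/2$ times that of $f$.

Passing from $\hat\mu_a$ to $\mu_a$ changes each error by at most $\delta_a$. Replacing $q^a$ by $q=q^{a_0}$ costs at most $2\varepsilon$, by Lemma 2.4. $\blacksquare$

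## 6 Blind Representations Admit No Finite Guarantee

Algorithm 1 uses the protected attribute, as does the optimal classifier of Zhao and Gordon (2022), who asked whether such access is needed. For competitive representations it is needed. This is so even with binary noiseless labels, and even against blind classifiers.

**Theorem 6.1.** *There is a distribution with three groups and a binary label determined by $X$ that has the following properties. For each $a\in\{1,2\}$, some blind fair classifier has zero error on group $a$. However, every blind fair representation $g$ satisfies*

$$2\inf_h\mathrm{Err}_1(h\circ g)+\inf_h\mathrm{Err}_2(h\circ g)\ge\tfrac12.$$

**Remark.** One of the two groups has error at least $1/6$ under every decoder, whereas (2) would require error zero for any finite $\alpha$ and $\beta$.

*Proof.* Let $X\in[5]$, with a positive label exactly when $X\in\{1,3\}$. The laws of $X$ in the three groups are

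$$(\tfrac12,\tfrac12,0,0,0),\qquad(0,0,\tfrac12,\tfrac14,\tfrac14),\qquad(\tfrac13,0,\tfrac13,0,\tfrac13).$$

Consider the blind classifiers whose probabilities of a positive output are $(1,0,\frac12,1,0)$ and $(\frac12,\frac12,1,0,0)$. Both have positive rate $1/2$ in all three groups. The first is perfect on group 1, and the second is perfect on group 2.

Let $g$ be blind and fair, with output law $\lambda$. Let $g_x$ be the density of $Z$ given $X=x$ with respect to $\lambda$. Fairness says that, $\lambda$-almost everywhere,

$$g_1+g_2=2,\qquad2g_3+g_4+g_5=4,\qquad g_1+g_3+g_5=3.$$

These equations give $g_3-1=g_1-g_4=g_2-g_5$. Therefore $(g_3-1)_+\le\min\{g_1,g_2\}$. The least errors on the two groups are

$$\inf_h\mathrm{Err}_1(h\circ g)=\frac12\int\min\{g_1,g_2\}\,d\lambda,$$

$$\inf_h\mathrm{Err}_2(h\circ g)=\frac12\int\min\{g_3,2-g_3\}\,d\lambda=\frac12-\int(g_3-1)_+\,d\lambda.$$

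Adding twice the first identity to the second proves the theorem. $\blacksquare$

## 7 Related Work

**Tradeoffs for Fair Classifiers.** The closest results are the lower bounds of Zhao and Gordon (2022) and the exact characterization of Xian et al. (2023). Optimal blind classifiers are described by Menon and Williamson (2018), Xian and Zhao (2024) and Zhang et al. (2026). These works optimize one classifier for one objective. Theorems 3.1 and 3.4 show that the resulting values can be out of reach for any single representation.

**Fair Representations.** For binary labels, Agarwal and Deshpande (2022) construct a fair representation that is as accurate as the best fair classifier. In that case the within-group quantile of the score is optimal for all group weights at once (Strack and Yang, 2024; see also Gaucher et al., 2023). Our lower bounds for encoders that use $A$ therefore need at least three classes. The use of within-group ranks in Algorithm 1 comes from this line of work and from Feldman et al. (2015).

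Strack and Yang characterize independent signals through couplings. Ercan (2026, Section 29) classifies when one such signal is exactly optimal for every decision problem. We instead fix the label and the loss, and find the best approximation factor. Lechner et al. (2021) prove impossibility results for representations that are reused across tasks and data distributions. Divol and Gaucher (2024) show that thresholding the optimal blind fair regressor can be suboptimal for some misclassification costs. Theorem 6.1 has a similar flavor, but it applies to every blind representation.

**Correlated Sampling.** Any family of distributions on a finite set can be coupled so that each pair disagrees with probability at most twice its total variation distance, and the factor $2$ is optimal (Kleinberg and Tardos, 2002; Angel and Spinka, 2019; Li and Anantharam, 2019; Bavarian et al., 2020). The exponential race is one such coupling. It is also the finite case of the Poisson functional representation of Li and El Gamal (2018). The clean groups in Theorem 3.1 are the standard tight example, and the case $\gamma=0$ of our results is a translation of this theory.

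With noise, one can apply the race to a label drawn from $\eta$. That label differs from $Y$ with probability at most $2B_a$, so the triangle inequality gives the bound $2B_a+2\mathrm{Err}_a(f)\le4\mathrm{Err}_a(f)$. The ingredients added here are the noisy groups with the counting argument of Lemma 3.3, the transversal argument of Theorem 3.4, the placement by rank inside the race, and the rule (10).

## 8 Discussion and Conclusion

The barycenter bounds give the price of demographic parity for one classifier. A representation that must serve every weighting of the groups can be forced to pay up to $5/2$ times that error, and it never needs to pay more. Condition (7) describes exactly how the cost depends on the noise level and how it can be divided between the Bayes error and the excess error.

The constants are sharp in the worst case over distributions, as the numbers of groups and classes grow. We have not determined the best constants for fixed $n$ and $m$. We also have not determined the exact guarantee at intermediate accuracies, between the linear regime of Theorem 4.1 and the quadratic regime of Theorem 4.3. Finally, Algorithm 1 assumes that the law of the score in each group is known, and its finite-sample analysis is left open.

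## References

- S. Agarwal and A. Deshpande. On the power of randomization in fair classification and representation. *FAccT*, 2022.
- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, version of March 2019.
- M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16, 2020.
- V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.
- E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
- M. Feldman, S. A. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.
- S. Gaucher, N. Schreuder, and E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*, 2023.
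- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.
- T. Lechner, S. Ben-David, S. Agarwal, and N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.
- C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.
- D. Madras, E. Creager, T. Pitassi, and R. Zemel. Learning adversarially fair and transferable representations. *ICML*, 2018.
- A. K. Menon and R. C. Williamson. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, 2018.
- P. Strack and K. H. Yang. Privacy-preserving signals. *Econometrica*, 92(6):1907–1938, 2024.
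- R. Xian, L. Yin, and H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023.
- R. Xian and H. Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.
- R. Zemel, Y. Wu, K. Swersky, T. Pitassi, and C. Dwork. Learning fair representations. *ICML*, 2013.
- L. Zhang, Y. Li, X. Feng, J. Zhang, F. Yu, and C. Chen. Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656, 2026.
- H. Zhao and G. J. Gordon. Inherent tradeoffs in learning fair representations. *Journal of Machine Learning Research*, 23, 2022. arXiv:1906.08386.
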